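# AN UPPER BOUND THEOREM FOR THE EFFICIENT SET OF A VECTOR AFFINE FRACTIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient set of a multicriteria affine fractional program may cut across the faces of the feasible polytope. We determine how many faces it can enter. Consider the nondegenerate programs with $p\ge2$ criteria, $s$ denominators and $q\ge p+s$ vertices. The largest possible number of $k$-faces with an efficient point in their relative interior equals the number of $k$-faces in the boundary of the cyclic $(p+s-1)$-polytope with $q$ vertices, after one facet is removed. A single program on a simplex attains the maximum for all $k$.

*Key words and phrases.* Affine fractional, efficient set, cyclic polytope, upper bound theorem, lifting.

## 1. Introduction

Let $X$ be a polytope with vertices $v^1,\dots,v^q$. We study the problem

$$(VP)\qquad V\min\Big\{F(x)=\Big(\frac{a_1(x)}{b_1(x)},\dots,\frac{a_p(x)}{b_p(x)}\Big)\ \Big|\ x\in X\Big\},$$

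where $a_i,b_i$ are affine and $b_i>0$ on $X$. A point $x\in X$ is *efficient* if no $y\in X$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is *weakly efficient* if no $y\in X$ satisfies $F(y)<F(x)$. These points form the sets $E(F,X)$ and $WE(F,X)$. Vector inequalities are componentwise, $f_i=a_i/b_i$, $[n]=\{1,\dots,n\}$, and $e_i$ is the $i$th unit vector.

Muu and Tuyen [8] optimize over these sets through a bilinear program with one constraint for each vertex of $X$, and they single out the case where $X$ is the unit simplex. They stress that, unlike in the linear case, the two sets need not be unions of faces. In their planar example the weakly efficient set leaves the boundary and crosses the polygon. Let us say that a set *enters* a face if it meets its relative interior. We ask:

*How many faces of $X$ can the efficient set enter?*

On the unit simplex, this asks how many different sets of activities can be used by efficient mixtures.

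For linear criteria the question concerns the faces of the $p$-dimensional outcome polytope, so it is governed by McMullen's upper bound theorem [7]. See [1] for the vertices and projective geometry of outcome polytopes. For fractional criteria, Kornbluth and Steuer [5] computed the points at which an edge ceases to be weakly efficient, and Choo and Atkins [3] described the bicriteria case by finitely many segments. Hoa, Phuong and Yen [4] constructed unbounded problems whose solution sets have many components. We know of no earlier sharp bound for the number of faces entered, even when $p=2$.

We answer the question exactly under a nondegeneracy assumption which holds for generic criteria. Suppose that $p\ge2$, that the criteria use $s$ denominators, and that $q\ge p+s$. The maxima are then the face numbers of the cyclic polytope of dimension $p+s-1$, with one facet removed. In particular, **$p$ affine fractional criteria can enter exactly as many faces as $2p-1$ linear ones.** For fixed $p$ this number has order $q^{p-1}$, against $q^{\lfloor p/2\rfloor}$ for $p$ linear criteria. For two criteria we obtain the sharp bound $5q-11$ on the number of efficient segments.

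The upper bound follows quickly from the homogenization of Charnes and Cooper [2] and from [7]. The difficulty lies in attaining it, because on every face a point and a supporting hyperplane must satisfy $p-1$ additional bilinear equations. We use liftings with widely separated heights, a known way of producing neighborly polytopes (see Padrol [9], whose construction is related to the sewing of Shemer [10]). The new part is a way to solve the efficiency equations on all faces simultaneously during these liftings.

Section 2 proves the upper bound. Section 3 constructs an auxiliary configuration by induction on $p$, and Section 4 turns it into an extremal problem. Section 5 treats repeated denominators. Section 6 gives the bicriteria bound and an example.

## 2. Preliminaries

Suppose that the criteria are divided into $s$ nonempty groups, each with a common denominator. The choice $s=p$ imposes no restriction, while linear problems have $s=1$. Put $d=p+s-1$, and let $c(x)\in\mathbb R^{d+1}$ list the $p$ numerators and the $s$ denominators at $x$.

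We call (VP) *nondegenerate* if $c$ maps every affinely independent set of at most $d+1$ vertices to a linearly independent set. For any given $X$ and any grouping, this holds for generic coefficients. Some assumption is needed, since constant criteria make every point efficient.

We use Malivert's characterization of efficiency, which also appears in [8, Theorem 2.1].

**Theorem 2.1.** [6] *A point $x\in X$ is efficient (resp. weakly efficient) if and only if there is $\nu>0$ (resp. $\nu\ge0$, $\nu\ne0$) such that*

$$\sum_{i=1}^p\nu_i\,[b_i(x)a_i(y)-a_i(x)b_i(y)]\ge0\qquad\forall y\in X.\tag{1}$$

The substitution $\lambda_i=\nu_ib_i(x)$, $\mu_i=\nu_ia_i(x)$ gives an equivalent condition: there are $\lambda>0$ (resp. $\lambda\ge0$, $\lambda\neq0$) and $\mu\in\mathbb R^p$ with

$$\sum_{i=1}^p[\lambda_ia_i(v^k)-\mu_ib_i(v^k)]\ge0\quad(k\in[q]),\qquad \lambda_ia_i(x)=\mu_ib_i(x)\quad(i\in[p]).\tag{2}$$

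We next recall some facts from [7, 11]. For $q>d$, the cyclic polytope $C(q,d)$ is the convex hull of the points $(t,\dots,t^d)$, $t\in[q]$. It is simplicial. A subset of $[q]$ spans a proper face exactly when some nonzero polynomial of degree at most $d$ is nonnegative on $[q]$ and vanishes on that subset. Hence its number $\gamma_k(q,d)$ of proper $k$-faces is nondecreasing in $d$. By McMullen's theorem, a $d$-polytope with at most $q$ vertices has at most $\gamma_k(q,d)$ proper $k$-faces. Set

$$\Gamma_k(q,d)=\begin{cases}\gamma_k(q,d),&0\le k\le d-2,\\ \gamma_{d-1}(q,d)-1,&k=d-1,\\0,&k\ge d.\end{cases}$$

Label the vertices of $C(q,2p-1)$, in order, by a list $L$. By Gale's evenness condition, its facets are the disjoint unions of one end of $L$ and $p-1$ pairs of neighbors in $L$. In particular, between two elements outside a facet there is an even number of its elements. By the polynomial description, any set covered by one end and at most $p-1$ pairs of neighbors, disjoint or not, is a face.

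**Theorem 2.2.** *If (VP) is nondegenerate, $p\ge 2$ and $q\ge p+s$, then $WE(F,X)$ enters at most $\Gamma_k(q,p+s-1)$ faces of dimension $k$.*

*Proof.* If $\dim X<d$, then $X$ has at most $\Gamma_k(q,d)$ faces of dimension $k$, itself included. So let $\dim X\ge d$. The cone $K$ generated by $c(X)$ is full-dimensional by nondegeneracy. Since $b_1>0$ on $X$, it is the cone over a $d$-polytope $Y$ with at most $q$ vertices.

The preimage in $X$ of a proper face of $K$ is a face $X'$, which cannot contain $d+1$ affinely independent vertices. By nondegeneracy, $c$ therefore induces a projective isomorphism from $X'$ onto the corresponding face of $Y$.

If $x$ is weakly efficient, (2) gives a nonzero functional that is nonnegative on $K$ and vanishes at $c(x)$. Thus $x$ lies in such a face $X'$. Consequently, distinct $k$-faces entered by $WE(F,X)$ correspond to distinct proper $k$-faces of $Y$.

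Finally, the unit vector of the coordinate $a_1$ is not in $K$, because its denominators vanish. Hence some facet of $K$ has a defining functional with $\lambda_1<0$. No other functional, up to a positive factor, supports $K$ at a relative interior point of that facet. So the corresponding face is not entered. □

## 3. Lifting method

In this section and the next we take $s=p$. A problem on the unit simplex is specified by its *columns* $c^k=(a^k,b^k)\in\mathbb R^p\times\mathbb R^p$, with $a(x)=\sum_kx_ka^k$ and $b(x)=\sum_kx_kb^k$. We identify a column with its index.

We also use the $p$ *rays* $r_i=(e_i,0)$. The ray $r_i$ carries a variable $w_i$, which transfers an amount between two of the equations in (2). In Section 4 the rays will be replaced by true vertices. With the indices of $w$ read modulo $p$, define

$$\xi_k=\langle\lambda,a^k\rangle-\langle\mu,b^k\rangle,\qquad m_i=\lambda_ia_i(x)-\mu_ib_i(x)+w_i-w_{i+1}.$$

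These functions satisfy the identity

$$\sum_{i=1}^pm_i=\sum_kx_k\xi_k.\tag{3}$$

Let $S\subset T$ be sets of columns, $J\subset[p]$, and $\sigma=S\cup\{r_i\mid i\in J\}$. A *certificate for $\sigma$ on $T$* is a point $(x,w,\lambda,\mu)$, with $x_k=0$ outside $S$, such that:

- **(C1)** $x_k>0$ and $\xi_k=0$ for $k\in S$, and $\xi_k>0$ for $k\in T\setminus S$;
- **(C2)** $w_i>0=\lambda_i$ for $i\in J$, and $\lambda_i>0=w_i$ for $i\notin J$;
- **(C3)** $m_1=\dots=m_{p-1}=0$;
- **(C4)** the gradients of $\xi_k$ $(k\in S)$ and $m_1,\dots,m_{p-1}$, with respect to the variables not required to vanish, are linearly independent.

The functional $\xi(a,b)=\langle\lambda,a\rangle-\langle\mu,b\rangle$ of a certificate vanishes on $\sigma$. It is positive on the other rays and the other columns of $T$. If $J=\emptyset$, $S\neq\emptyset$ and the denominators are positive, then (2) and (3) show that a positive multiple of $x$ is efficient, with support $S$, for the problem with columns $T$.

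We shall repeatedly use the following consequence of the implicit function theorem, which we call *stability*. A solution at which the equations have independent gradients survives a small $C^1$ perturbation of the equations. The independence and all strict inequalities survive with it.

Fix $n\ge p$. For $[p]\subset T\subset[n]$, form the lists

$$A_p=(r_1,1,r_2,2,\dots,r_p,p),\qquad L_p(T)=(A_p,\ T\setminus[p]),$$

with $T\setminus[p]$ in increasing order. Let $\mathcal G_p(T)$ be the family of vertex sets of proper faces of the cyclic $(2p-1)$-polytope labeled by $L_p(T)$. In particular, $\mathcal G_p([p])$ consists of all proper subsets of $A_p$.

**Proposition 3.1.** *For $1\le p\le n$ there are columns $c^1,\dots,c^n>0$ in $\mathbb R^{2p}$ such that, whenever $[p]\subset T\subset[n]$:*

(i) *every member of $\mathcal G_p(T)$ containing a column has a certificate on $T$;*

(ii) *for $1\le k<p$, the set $A_p\setminus\{k\}$ has a certificate on $T$ with $\mu_{p-1}>0$.*

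The proof is by induction on $p$, with $n$ fixed. For $p=1$ take $c^k=(1,k)$. The only set to consider is $\{t\}$ with $t=\max T$, and it has the certificate $x_t=1$, $w_1=0$, $\lambda_1=t$, $\mu_1=1$.

For the rest of the section, assume that the columns have been constructed for some $p<n$. We need three lemmas.

**Lemma 3.1.** *The cone generated by $L_p(T)$ is full-dimensional, and its facets are those spanned by the maximal members of $\mathcal G_p(T)$. The zero set in $L_p(T)$ of every nonzero functional that is nonnegative on this cone belongs to $\mathcal G_p(T)$.*

*Proof.* The cone lies in the nonnegative orthant, so it is pointed. A maximal member has $2p-1$ elements. It is the zero set of the functional of its certificate, and its elements are linearly independent by (C4). For $p=1$ and the member $\{r_1\}$, use $\lambda=0$, $\mu=-1$ instead.

Thus the cone is full-dimensional, and each maximal member spans a simplicial facet containing no other generator. Every ridge of one of these facets lies in a second one, as in the cyclic polytope. Since the adjacency graph of all facets is connected, there are no others. □

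In particular, $A_p$ is a basis, so $b^1,\dots,b^p$ are linearly independent. Hence $A_p$ itself has a certificate on $[p]$: take $\lambda=\mu=0$ and $x_k=w_i=1$ for $k,i\in[p]$. Therefore

$$\text{every subset of }A_p\text{ containing a column has a certificate on }[p].\tag{4}$$

**Lifting operation**

Order the columns by

$$p+1\prec p+2\prec\dots\prec n\prec1\prec\dots\prec p.$$

For small $\delta>0$, put $h_k=\delta^{\pi(k)}$, where $\pi(k)$ is the position of $k$ in this order. Replace the last criterion $a_p(x)/b_p(x)$ by the two criteria

$$\frac{a_p(x)}{\sum_kh_kx_k},\qquad\frac{\sum_kh_k^2x_k}{b_p(x)},$$

numbered $p$ and $p+1$. Keep the old names for the multipliers of the old rows. Write $\lambda'$ and $\mu'$ for those of the rows $(h_k^2)$ and $(h_k)$, and put $w'=w_{p+1}$, $r=r_{p+1}$. The functions $m_1,\dots,m_{p-1}$ do not change, while $\xi_k$ and $m_p$ become

$$\xi_k'=\xi_k+\lambda'h_k^2-\mu'h_k,\qquad m_p'=\kappa-\mu'\sum_kh_kx_k-w',$$

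where $\kappa=\lambda_pa_p(x)+w_p$. We speak of *old* and *new* certificates for the two systems.

Fix $T\supset[p+1]$ and put $T_j=\{k\in T\mid k\succeq j\}$. Let $\rho\subset L_p(T)$ contain a column, and let $j$ be its first column in the order $\prec$. A *relaxed certificate* for $\rho$ is defined like an old certificate on $T_j$, with two changes: the equation $\xi_j=0$ is omitted from (C1) and (C4), and we require

$$\kappa>x_j\xi_j.\tag{5}$$

**Lemma 3.2.** *With $\rho$ and $j$ as above, the following hold.*

(a) *If $\rho$ has an old certificate on $T_j$, then it has a relaxed certificate with $\xi_j<0$.*

(b) *If $\rho\setminus\{j\}$ contains a column and has an old certificate on $T_j\setminus\{j\}$, then $\rho$ has a relaxed certificate. If $\xi_j\ne0$ in the former, its sign can be preserved.*

(c) *If $j$ is the only column of $\rho$, then $\rho$ has a relaxed certificate with $\xi_j>0$.*

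*Proof.* In (a) and (b) the given certificate has $\kappa>0$, by (C2) and the positivity of the columns. For (a), use stability to replace $\xi_j=0$ by $\xi_j=-\theta$, with $\theta>0$ small. For (b), use stability to raise $x_j$ from $0$ to $\theta$.

For (c), put $x_j=1$. The equations (C3) determine $\mu_1,\dots,\mu_{p-1}$ from the other variables, so their gradients are independent. By (3), condition (5) becomes $\mu_pb_p^j+w_1>0$. Let $J$ index the rays of $\rho$.

If $J=[p]$, take $w_i=i$ and $\mu_pb_p^j=-1/2$. Then $\mu<0$, so every $\xi_k$ is positive.

Otherwise let $l$ be the largest index outside $J$. Take $\lambda_la_l^j=1$, $w_i=1$ for $i>l$, and $\mu_p=\theta$. For $i<l$, give the value $\theta$ to whichever of $\lambda_i,w_i$ must be positive. Then $\mu=O(\theta)$, and $\xi_k=\lambda_la_l^k+O(\theta)>0$ for every $k$. □

**Lemma 3.3.** *Suppose that $\rho$ has a relaxed certificate. For all sufficiently small $\delta$, the following sets have new certificates on $T$:*

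(a) *$\rho$;*

(b) *$\rho\cup\{r\}$, provided that $\xi_j<0$ or $j=p+1$; here $\mu'>0$ if $\xi_j>0$;*

(c) *$\rho\cup\{l\}$, provided that $\xi_j>0$ and $l$ immediately precedes $j$ in $(T,\prec)$.*

*Proof.* In each case we rescale the new variables. As $\delta\to0$, the new equations converge locally in $C^1$ to those of the relaxed certificate together with the equations displayed below. The displayed equations have a nonsingular Jacobian in the additional variables, which do not occur in the other limit equations. So stability applies. For $k\succ j$ we have $\xi_k'\to\xi_k$. It remains to check the signs of the additional variables and the inequalities for $k\prec j$.

(a) Put $\lambda'=\alpha/h_j^2$, $\mu'=\beta/h_j$ and $w'=0$. The additional limit equations are

$$\xi_j+\alpha-\beta=0,\qquad\kappa-\beta x_j=0.$$

By (5), $\alpha>0$. For $k\prec j$ we have $h_k/h_j\to\infty$, and hence $\xi_k'\to+\infty$.

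(b) Put $\lambda'=0$ and $\mu'=\beta/h_j$. The additional limit equations are

$$\xi_j-\beta=0,\qquad\kappa-\beta x_j-w'=0.$$

By (5), $w'>0$. If $\xi_j<0$, then $\xi_k'=\xi_k-\beta h_k/h_j\to+\infty$ for $k\prec j$. If $j=p+1$, there is no such $k$. The sign of $\mu'$ follows from $\beta=\xi_j$.

(c) Put $\lambda'=\alpha/(h_lh_j)$, $\mu'=\beta/h_j$, $w'=0$ and $x_l=yh_j/h_l$. Multiply the equation $\xi_l'=0$ by $h_j/h_l$. The additional limit equations are

$$\alpha-\beta=0,\qquad\xi_j-\beta=0,\qquad\kappa-\beta(x_j+y)=0.$$

Thus $\alpha=\beta>0$, and $y>0$ by (5). For $k\prec l$,

$$\xi_k'=\xi_k+\frac{h_k}{h_j}\Big(\alpha\frac{h_k}{h_l}-\beta\Big)\to+\infty.\qquad\square$$

*Proof of Proposition 3.1.* Let $\sigma\in\mathcal G_{p+1}(T)$ contain a column. Put $\rho=\sigma\setminus\{r\}$, and let $j$ be its first column in the order $\prec$. Choose a maximal member $\Phi\supset\sigma$. It consists of one end and $p$ pairs of the list

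$$L_{p+1}(T)=(A_p,\ r,\ T\setminus[p]).$$

For $[p]\subset T'\subset T$, the list $L_p(T')$ is a sublist of this one. Hence:

$(*)$ A subset of $L_p(T')$ that is covered by the end and $p-1$ of the pairs of $\Phi$ belongs to $\mathcal G_p(T')$.

*Case 1: $j\le p$.* Then $\rho\subset A_p$. Apply (4), Lemma 3.2(a), and Lemma 3.3(a) or (b).

*Case 2: $j>p$ and $r\notin\sigma$.* Suppose first that $j$ is paired in $\Phi$ with some $j'\in\sigma$. Then $j'$ is the successor of $j$ in $T$. By $(*)$, $\sigma\setminus\{j,j'\}\in\mathcal G_p(T_{j'})$. The induction hypothesis and Lemma 3.2(b) or (c) give a relaxed certificate for $\sigma\setminus\{j\}$ with $\xi_{j'}>0$. Now apply Lemma 3.3(c).

Otherwise, either $j$ is paired with an element outside $\sigma$, or $j$ is the end. In the first situation $\sigma\setminus\{j\}\in\mathcal G_p(T_j\setminus\{j\})$ by $(*)$. In the second, $\sigma\setminus\{j\}\subset A_p$ and $T_j\setminus\{j\}=[p]$, so (4) is available. In both situations Lemma 3.2(b) or (c) applies, and we finish with Lemma 3.3(a).

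*Case 3: $r\in\sigma$, $j=p+1$, and $r$ is paired with $j$.* By $(*)$, $\rho\setminus\{j\}\in\mathcal G_p(T)$. Lemma 3.2(b) or (c) gives a relaxed certificate for $\rho$ with $\xi_j>0$. Lemma 3.3(b) then gives a new certificate with $\mu'>0$. The maximal members $A_{p+1}\setminus\{k\}$, $k\le p$, fall under this case, which proves (ii).

*Case 4: $r\in\sigma$, $j>p$, and Case 3 does not apply.* If $\rho\in\mathcal G_p(T_j)$, use Lemmas 3.2(a) and 3.3(b). So assume that $\rho\notin\mathcal G_p(T_j)$.

By $(*)$, every pair of $\Phi$ meets $\rho$. Since Case 3 is excluded, $r$ is paired with the column $p$, and $p\in\rho$. Also, $j$ is not paired with its predecessor. Otherwise that pair and $\{p,r\}$ could be replaced, in a cover of $\rho$, by the single pair $\{p,j\}$ of neighbors in $L_p(T_j)$. It follows that $j$ is the first element of $\Phi$ after $r$.

Put $\Psi=\Phi\setminus\{r,j\}$. This is a maximal member of $\mathcal G_p(T_j\setminus\{j\})$, because $p$ takes over the role of $j$, either in a pair or as the end. Let $\psi$ be the functional of its old certificate.

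We claim that $\psi(c^j)<0$. Since $|\Phi|=2p+1$ and $r,j\in\Phi$, some element of $A_p$ is outside $\Phi$. Let $u$ be the last such element. The elements after $u$, up to and including $r$, form a union of pairs. Thus in $L_p(T_j)$ an odd number of elements of $\Psi$ lies between the nonmembers $u$ and $j$. As $|\Psi|=2p-1$, Gale's condition gives $\Psi\notin\mathcal G_p(T_j)$. The claim follows from Lemma 3.1.

The set $\rho\setminus\{j\}\subset\Psi$ contains the column $p$. It therefore has an old certificate on $T_j\setminus\{j\}$, with functional $\xi$. If $\xi_j\ge0$, then for a suitable $\tau\ge0$ the functional $\xi+\tau\psi$ is nonnegative on $L_p(T_j)$ and has zero set exactly $\rho$. This contradicts Lemma 3.1. Hence $\xi_j<0$, and Lemmas 3.2(b) and 3.3(b) apply.

There are finitely many pairs $(T,\sigma)$, so one sufficiently small $\delta$ serves for all of them. □

## 4. Extremal problems

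We now replace the rays by vertices. Exactly one facet is lost in doing so.

**Theorem 4.1.** *Let $p\ge2$ and $q\ge2p$. There is a nondegenerate problem with $p$ criteria and $p$ denominators on the unit simplex of $\mathbb R^q$ with the following property. The supports of its efficient points are exactly the vertex sets of the nonempty proper faces of $C(q,2p-1)$, except for one facet.*

*Proof.* Take the columns of Proposition 3.1 with $n=q-p$. Write $\mathcal G=\mathcal G_p([n])$ and $G=A_p\setminus\{p\}$. With $e_0=e_p$ and $\mathbf 1=(1,\dots,1)$, replace the rays by the columns

$$\hat r_i=(e_i-\varepsilon e_{i-1},\ \zeta\mathbf 1)\quad(i<p),\qquad \hat r_p=(e_p-\varepsilon e_{p-1},\ \zeta\mathbf 1+\eta e_{p-1}).$$

We shall choose small positive $\varepsilon,\eta,\zeta$, in this order. For each nonempty $\sigma=S\cup\{r_i\mid i\in J\}$ in $\mathcal G\setminus\{G\}$, we construct an *ordinary* certificate. By this we mean a certificate without rays, on all $q$ columns, for the corresponding set of columns.

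Let $y_i$ denote the weight of $\hat r_i$. If $\zeta=0$ and $\xi(\hat r_i)=0$, this column contributes $\lambda_iy_i$ to $m_i$, the opposite amount to $m_{i-1}$, and nothing to the other $m_l$. It therefore acts exactly like the variable

$$w_i=\lambda_iy_i.\tag{6}$$

*Step 1: $S\ne\emptyset$ and $J\ne[p]$.* Put $\eta=\zeta=0$. The equations $\xi(\hat r_i)=0$, $i\in J$, read $\lambda_i=\varepsilon\lambda_{i-1}$. Since $J$ is not the whole cycle, they express each such $\lambda_i$ as a positive power of $\varepsilon$ times some $\lambda_l$ with $l\notin J$.

After this elimination and the change of variables (6), the remaining equations are an $O(\varepsilon)$ perturbation of those of the certificate in Proposition 3.1. For $i\notin J$, the value $\xi(\hat r_i)=\lambda_i-\varepsilon\lambda_{i-1}$ stays positive. Stability gives an ordinary certificate. Fix $\varepsilon\in(0,1)$ that serves for all these $\sigma$. Their certificates survive for small $\eta$ and $\zeta$.

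*Step 2: $J=[p]$.* No two rays are neighbors in the list. So a maximal member containing all rays has $r_1$ as its end and one ray in each pair. It is therefore $A_p\setminus\{k\}$ for some $k\in[p]$. Hence $S\subsetneq[p]$, and since $\sigma\ne G$, some $k<p$ is outside $S$.

Add the functionals of the certificates of $A_p\setminus\{k\}$, $k\in[p]\setminus S$, with positive coefficients. Take the coefficient of $k=p$ small if that term occurs. By Proposition 3.1(ii), we obtain a nonnegative functional with zero set $\sigma$, with $\lambda=0$ and $\mu_{p-1}>0$.

Put $\zeta=0$. The equations $\xi(\hat r_i)=0$ now give

$$\lambda_p=\frac{\eta\mu_{p-1}}{1-\varepsilon^p},\qquad\lambda_i=\varepsilon^i\lambda_p\quad(i<p).$$

Thus $\lambda>0$ and $\lambda=O(\eta)$. The vectors $b^k$, $k\in S$, are independent, so an $O(\eta)$ change of $\mu$ restores $\xi_k=0$ on $S$ and preserves all strict inequalities.

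Take $x_k=1$ on $S$. By (6), the equations (C3) prescribe only the differences $w_i-w_{i+1}$, $i<p$, so they have a positive solution. The columns of $\sigma$ are independent, and these differences have independent gradients in the $y_i$. Hence (C4) holds. Fix a small $\eta>0$, and then a small $\zeta>0$ preserving all certificates obtained so far.

*Step 3: $S=\emptyset$ and $\emptyset\ne J\ne[p]$.* Put $I=\{i-1\mid i\in J\}$, modulo $p$. Since $J$ is a union of paths in the cycle, there are weights $y_i$, positive on $J$ and zero elsewhere, with $y_{i-1}<\varepsilon y_i$ for $i\in J$. The resulting point $x$ has $f_l(x)<0$ for all $l\in I$.

Set $\mu_l=\lambda_lf_l(x)$ for every $l$. Then all $m_l$ vanish, and for each of the $q$ columns,

$$\xi_k=\sum_l\lambda_lN_{lk},\qquad N_{lk}=a_l^k-f_l(x)b_l^k.$$

Every row of $N$ annihilates $x$. For $l\in I$, the entry $N_{lk}$ is positive unless $k$ is the column $\hat r_{l+1}$.

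Consider the square submatrix with rows $I$ and columns $\sigma$, placing the entries $(l,\hat r_{l+1})$ on the diagonal. It has positive off-diagonal entries and a positive null vector. By the Perron–Frobenius theorem, it has rank $|J|-1$ and a positive left null vector $\lambda_I$. Extended by zero, this vector gives $\xi_k=0$ on $\sigma$ and $\xi_k>0$ elsewhere.

Now give each $\lambda_l$, $l\notin I$, a small value $\theta>0$. The resulting error on $\sigma$ is orthogonal to $x$, so it lies in the row space of the submatrix. An $O(\theta)$ change of $\lambda_I$ removes it.

To check (C4), eliminate $\mu$ by means of $m_1,\dots,m_p$. This shows that these functions and the $\xi_k$, $k\in\sigma$, have a Jacobian of rank at least $p+|J|-1$. By (3), the gradient of $m_p$ is a combination of the others, so the others are independent.

All denominators are now positive. A final small perturbation makes every $2p$ columns independent and preserves all certificates. Thus every nonempty member of $\mathcal G\setminus\{G\}$ is the support of an efficient point. By Theorem 2.2 there are no other supports. □

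**Remark 4.1.** In this problem every nonempty set of at most $p-1$ activities is the support of an efficient mixture, however large $q$ is. There are exactly $2\binom{q-p}{p-1}-1$ efficient supports of the largest size $2p-1$.

If $q<2p$, keep $q$ columns of one such support in any of these problems. All $2^q-1$ faces of the resulting simplex are entered.

## 5. The repeated denominator case

**Theorem 5.1.** *Let $p\ge2$, $1\le s\le p$ and $q\ge p+s$. Among nondegenerate problems with $p$ criteria, $s$ denominators and $q$ vertices, the maximum number of $k$-faces entered by $E(F,X)$, or by $WE(F,X)$, is $\Gamma_k(q,p+s-1)$. One problem on the unit simplex attains the maximum for all $k$.*

*Proof.* By Theorem 2.2, only attainment has to be shown. For a group with common denominator $b$, the equations in (2) may be replaced by the single equation $\sum_i\lambda_ia_i(x)=\mu b(x)$, summed over the group. Indeed, $\mu$ then splits into the numbers $\lambda_if_i(x)$.

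We first describe how to merge two groups, with denominators $b$ and $\tilde b$. Let $a$ be a numerator of the first group, with multiplier $\lambda>0$. Replace $a$ by $a-M\tilde b$, add $\tilde b$ as a new numerator, and give all numerators of both groups the denominator $b$.

Keep the same supporting functional. If $\tilde\mu$ was the multiplier of the denominator $\tilde b$, the new numerator has multiplier $M\lambda-\tilde\mu$. This is positive for large $M$. The equation of the merged group is the sum of the two former equations. So any finitely many efficient points remain efficient for large $M$. The columns undergo an invertible linear map, which preserves nondegeneracy. The operation changes $(p,s)$ into $(p+1,s-1)$.

If $p+s=2t$, apply it repeatedly to the problem of Theorem 4.1 with $t$ criteria.

If $p+s=2t-1$, use the construction of Theorem 4.1 with $t$ criteria and $q+1$ columns, but keep

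$$\hat r_1=(e_1-\varepsilon e_t,\ 0)$$

throughout, including in the final perturbation. We need certificates only for the members $\sigma\ne G$ that properly contain $\{r_1\}$. Steps 1 and 2 are unaffected. In Step 3 we still have $b(x)>0$, and there are two possibilities.

- If $2\in J$, the column $\hat r_1$ has a positive off-diagonal entry in row $1$. The submatrix remains irreducible with nonnegative off-diagonal entries, and the argument is unchanged.
- If $2\notin J$, the rows in $I\setminus\{t\}$ vanish on $\hat r_1$. Apply the argument to these rows and to the columns $\sigma\setminus\{\hat r_1\}$. Give $\lambda_1$ the value $\varepsilon\theta$, and the other multipliers outside $I\setminus\{t\}$ the value $\theta$. Then $\xi(\hat r_1)=0$. Row $t$ raises the rank from $|J|-2$ to $|J|-1$, as (C4) requires.

All these certificates have $\lambda_1=\varepsilon\lambda_t$. Their functionals therefore involve $a_1$ and $a_t$ only through $\bar a=\varepsilon a_1+a_t$, which vanishes on $\hat r_1$. Delete this column, and replace $f_1,f_t$ by

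$$\frac{\bar a-Mb_1}{b_t},\qquad\frac{b_1}{b_t}.$$

The equation of this group is $m_1+m_t=0$, to which the deleted column contributed nothing. For large $M$, each $\sigma\setminus\{r_1\}$ is therefore an efficient support.

Up to a linear isomorphism, the new columns are the old ones modulo $\hat r_1$, so the problem is nondegenerate. The link of the first vertex of $C(q+1,2t-1)$ is the boundary of $C(q,2t-2)$, as one sees by dividing the defining polynomials by their common linear factor. Only its facet $G\setminus\{r_1\}$ is missing. This proves attainment for $(p,s)=(t,t-1)$, and merging gives the remaining cases. □

For three criteria, the theorem gives the following maxima of the total number of faces entered.

| Denominators $s$ | Range | Maximum |
|---|---|---|
| 1 | $q\ge4$ | $6q-11$ |
| 2 | $q\ge5$ | $2q^2-4q-1$ |
| 3 | $q\ge6$ | $6q^2-36q+61$ |

## 6. Bicriteria problems and an example

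**Corollary 6.1.** *Let $p=s=2$ and $q\ge4$. The efficient set of a nondegenerate problem is a union of vertices of $X$ and at most $5q-11$ line segments, not necessarily closed. For every such $q$ there is a nondegenerate problem that requires $5q-11$ segments.*

*Proof.* By Theorem 2.2, at most $3q-6$ edges and $2q-5$ two-dimensional faces are entered, and no larger faces.

Let $x$ be efficient in the relative interior of an edge $[u,v]$. Then (1) implies

$$\sum_i\nu_i[b_i(u)a_i(v)-a_i(u)b_i(v)]=0.$$

Unless $F$ is constant on the edge, this determines $\nu$ up to a factor. For fixed $\nu$, condition (1) is linear in $x$. In either case the efficient part of the open edge is convex.

On a two-dimensional face, nondegeneracy determines the functional in (2) up to a factor. Hence all efficient points of its relative interior have the same value $z$, with $z_i=\mu_i/\lambda_i$. On this face the equations $f_1=z_1$ and $f_2=z_2$ are equivalent. They do not hold identically, again by nondegeneracy. So the efficient part of the open face is a segment of positive length.

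In the problem of Theorem 4.1 the inequalities in (C1) are strict, so the pieces on edges also have positive length. The relative interior of any segment in $X$ lies in a single open face. Hence all $5q-11$ segments are needed. □

For $q=4$ the bound is attained, on the unit simplex, by

$$f_1(x)=x_2+2x_3+3x_4,\qquad f_2(x)=\frac{x_1+x_2+2x_3}{x_1+5x_2+13x_3+x_4}.$$

With $\nu=(t,1)$, condition (1) reads

$$x^T\begin{bmatrix}0&t-4&2t-11&3t-1\\4-t&0&t-3&2t-1\\11-2t&3-t&0&t-2\\1-3t&1-2t&2-t&0\end{bmatrix}\ge0.$$

The determinant is $64t^2$, so the four columns $c^k$ are independent. As $t$ decreases from $+\infty$ to $0$, the solutions trace the polygonal path through the following points, each divided by the sum of its coordinates:

$$(1,0,0,0),\ (5,0,3,0),\ (1,3,0,0),\ (0,1,0,0),\ (0,0,1,0),$$
$$(0,0,3,1),\ (0,3,0,5),\ (0,1,0,7),\ (1,0,0,11),\ (0,0,0,1).$$

The six segments on edges occur at $t=\frac{11}2,4,3,2,\frac12,\frac13$. The other three segments cross triangles. The path thus enters all four vertices, all six edges, and every facet of the tetrahedron except $x_2=0$.
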